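\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,array,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Eh}{\widehat{\mathbb{E}}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\Adv}{\mathrm{Adv}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\sgn}{\mathrm{sign}}

\title{PPO-Clip with a Bootstrapped Critic\\ Has Horizon-Free Sample Complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Proximal Policy Optimization with clipping (PPO-Clip) is routinely run on very long episodes. Its known sample bounds grow at least polynomially with the horizon and usually assume coverage. We remove both limitations for finite MDPs. Suppose there are $S$ states and $A$ actions, the expected return is at most one, and the expected episode length is at most $H$. We analyze PPO-Clip with a softmax actor, generalized advantage estimation (GAE), a learned bootstrapped critic, a count bonus, a log barrier, and a per-state acceptance test. It finds an $\varepsilon$-optimal policy from $\poly(S,A)\,\varepsilon^{-2}\log(H/\varepsilon)$ on-policy episodes, up to a doubly logarithmic factor. Its regret over $K$ episodes is $\poly(S,A,\log(HK))\sqrt K$. Each batch may be reused for any number of epochs and is then discarded. In discounted MDPs, the number of transitions has the minimax dependence $(1-\gamma)^{-3}\varepsilon^{-2}$ up to logarithms. We also prove a separation. For small $\varepsilon$, methods that see only state--action counts and centered returns, including GRPO, need $\Omega(H/(\varepsilon^2\log H))$ episodes on a one-state MDP, even with an exact baseline. The main tool is a deterministic inequality that converts the critic's training residual into accuracy of the actor's gradient, with no horizon or curvature factor.
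\end{abstract}

\section{Introduction}

PPO-Clip \citep{ppo} collects a batch of episodes, fits a \emph{critic} to it, and improves the \emph{actor} for several epochs on a clipped surrogate. The critic enters through GAE \citep{gae}, which replaces distant rewards by predicted values. This is meant to make credit assignment feasible over long episodes. Critic-free methods such as GRPO \citep{grpo} omit it, which raises the question of what the critic provides.

Long episodes are not a statistical obstacle in themselves. \citet{jiang} asked whether the number of episodes needed for learning must grow polynomially with the horizon when the total reward is at most one. It need not: there are \emph{horizon-free} algorithms, whose dependence on the horizon is at most polylogarithmic \citep{wang,mvp,stationary,zhou}. The efficient ones plan in an estimated model. We show that the PPO loop has the same property.

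\paragraph{Existing Gap.}
\citet{su} treat PPO-Clip as a closed loop in which the actor and the critic adapt to the same reused batch. Assuming coverage and critic curvature, they reach squared gradient norm $\varepsilon$ from $O(\varepsilon^{-7/2})$ episodes. On their chain example the bound is $\widetilde O(H^{17}\varepsilon^{-7/2})$. Global guarantees for PPO-Clip in multi-step MDPs \citep{huang,dai} also assume coverage and depend at least polynomially on the horizon. To our knowledge, no horizon-free sample bound has been published for an on-policy actor--critic method.

\paragraph{Technical Challenges.}
The horizon can enter in three places.
\emph{First}, critic error is summed over about $H$ steps of each episode, and the critic is fitted to the very data that it labels.
\emph{Second}, the usual trust-region bound lets a small change of policy accumulate over $H$ steps.
\emph{Third}, visit counts have heavy tails. A state that is reached with probability $1/H$ and then held for $H$ steps has one expected visit, yet it is almost always absent from a batch of size $o(H)$.

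\paragraph{Contributions and Results.}
We give three results.

\textbf{1. Horizon-free global optimality.}
Theorem~\ref{thm:main} bounds the episodes and the regret of PPO-Clip with only logarithmic dependence on $H$. It assumes no coverage, mixing, action-probability floor, or critic curvature. The algorithm does not know $H$ and certifies the accuracy of its current policy. Corollaries~\ref{cor:disc} and~\ref{cor:fixed} cover discounted and fixed-horizon problems.

\textbf{2. A curvature-free bound on critic error.}
Lemma~\ref{lem:critic} shows that two critics with nearly equal TD($\lambda$) updates on a batch give nearly equal actor gradients at every state. The constant is $2$. The inequality holds for every batch, so it survives arbitrary reuse.

\textbf{3. A separation from critic-free methods.}
Theorem~\ref{thm:lower} shows that methods based on centered Monte Carlo returns can need more episodes by a factor of $H$, up to logarithms. An exact baseline does not close this gap.

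\paragraph{Scope and limitations.}
The actor and critic are tabular, and updates are synchronous. The bonus, the barrier, and the acceptance test are additions to textbook PPO, and the batch size grows with the accuracy. The theorem shows that clipping and reuse are safe under the test; it does not show that they speed up learning. The trust radius is small, so accepted steps reach the clipping boundary only if the clipping range is equally small. The powers of $S$ and $A$ are far from minimax. As usual, horizon-free refers to episodes: transitions and computation grow with episode length.

\section{Preliminaries and Problem Formulation}

\subsection{Episodic Setting}

The MDP has $S$ states, $A\ge2$ actions, and an additional terminal state $\bot$. An episode starts at $s_0\sim\mu$. After action $a_t$, the reward $r_t\in[0,1]$ and the next state are drawn jointly from an unknown law that depends on $(s_t,a_t)$. The episode ends at the first time $T$ with $s_T=\bot$. We set $s_t=\bot$ for $t\ge T$. Sums over $t$ run over $0\le t<T$, and all value functions vanish at $\bot$. Write
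\[
V^\pi(s)=\E^\pi\Big[\sum\nolimits_t r_t\,\Big|\,s_0=s\Big],\qquad
J(\pi)=\E_{s\sim\mu}V^\pi(s),\qquad J^\star=\sup\nolimits_\pi J(\pi).
\]
A policy is $\varepsilon$-optimal if $J(\pi)\ge J^\star-\varepsilon$. The symbol $\Eh$ averages over the episodes of the current batch. The letters $c,C$ denote positive absolute constants.

\subsection{Actor--Critic Framework}

The actor is $\pi_\theta(a\mid s)\propto\exp\theta(s,a)$, and the critic is a table $w\in\mathbb R^S$. Fix $\lambda\in[0,1)$. Given reward labels $\tilde r_t$, GAE is
\[
\widehat A_t(w)=\sum_{j=t}^{T-1}\lambda^{j-t}\big(\tilde r_j+w(s_{j+1})-w(s_j)\big).
\]
Two batch statistics drive the updates:
\begin{equation}\label{eq:stats}
\hat g_w(s,a)=\Eh\sum\nolimits_t\1\{s_t=s,a_t=a\}\widehat A_t(w),\qquad
\xi_w(s)=\sum\nolimits_a\hat g_w(s,a).
\end{equation}
The vector $\xi_w$ is the batch TD($\lambda$) update, which we call the \emph{critic residual}. As in common implementations, a critic epoch regresses $w$ on the targets $w(s_t)+\widehat A_t(w)$. Repeating this with recomputed targets drives $\xi_w$ to zero (Lemma~\ref{lem:critic}).

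\subsection{PPO-Clip Surrogate}

Let $\theta$ generate the batch. For a candidate $\theta'$, put $\rho(s,a)=\pi_{\theta'}(a\mid s)/\pi_\theta(a\mid s)$ and $\rho_t=\rho(s_t,a_t)$. With clipping range $\delta$ and barrier weight $\tau$, the surrogate is $\sum_s\widehat L_s$, where
\begin{equation}\label{eq:surrogate}
\widehat L_s(\theta')=\Eh\sum_{t:\,s_t=s}\min\big\{\rho_t\widehat A_t(w),\ \mathrm{clip}(\rho_t,1-\delta,1+\delta)\widehat A_t(w)\big\}
+\tau\sum_a\log\pi_{\theta'}(a\mid s).
\end{equation}
The term $\widehat L_s$ depends only on the row $\theta'(s,\cdot)$. That row \emph{passes the test} if
\begin{equation}\label{eq:test}
\max\nolimits_a|\log\rho(s,a)|\le\kappa
\qquad\text{and}\qquad
\widehat L_s(\theta')-\widehat L_s(\theta)\ge\kappa\tau/32 .
\end{equation}

\subsection{Objective of the Analysis and Assumptions}\label{sec:protocol}

We count the episodes needed to find an $\varepsilon$-optimal policy, under one assumption.

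\begin{assumption}[Termination and normalization]\label{ass}
Under every stationary policy and from every state, the expected episode length is at most $H$ and the expected return is at most $1$.
\end{assumption}

A stationary policy then attains $J^\star$ \citep{ssp}. Layered finite-horizon MDPs are included, but there $S\ge H$. Corollary~\ref{cor:fixed} avoids this cost when the dynamics are time-homogeneous.

\paragraph{Protocol.}
Fix a failure probability $p\in(0,1)$, the radius $\kappa=2^{-13}/(S^2A)$, and any $\delta\in[\kappa/2,1)$. A bonus weight $\beta$ determines the other parameters of round $n$:
\begin{gather*}
\tau=\frac{\beta}{2A},\qquad \alpha=\frac{2^{-14}\tau}{S},\qquad \chi(q)=1-\frac{\alpha}{\max\{q,\alpha\}},\\
\iota_n=S+A+\log\frac{2n^2}{p},\qquad
B_n=\Big\lceil\frac{C_0\,\iota_nA^2(1+S^3A\beta)}{(1-\lambda)^2\beta^2}\Big\rceil .
\end{gather*}
Here $C_0$ is a sufficiently large absolute constant. Start from $\theta=0$ and $\beta=1/S$. Round $n=1,2,\dots$ has five steps.
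\begin{enumerate}
\item \emph{Rollouts.} Discard old data and collect $B_n$ independent episodes under $\pi_\theta$. Let $\hat q(s)$ be the fraction that visit $s$, and let $\hat d(s)$ be the mean number of visits. Use the labels $\tilde r_t=r_t+\hat b(s_t)$, where $\hat b(s)=\beta\chi(\hat q(s))/\hat d(s)$, and $\hat b(s)=0$ at unvisited states.
\item \emph{Critic.} Train $w$ on the batch, by any method, until $\|\xi_w\|_1\le\tau/512$.
\item \emph{Actor.} Run any optimizer on the surrogate, for any number of epochs, to get a proposal $\theta'$.
\item \emph{Acceptance.} Call $s$ \emph{active} if $\hat q(s)\ge\beta/4$. At each active state, adopt the proposed row if it passes the test. If it fails, adopt the gradient step
\[
\theta(s,\cdot)+\frac\kappa8\frac{D_s}{\|D_s\|_\infty},\qquad D_s=\nabla\widehat L_s(\theta)\in\mathbb R^A,
\]
provided that $D_s\ne0$ and this step passes. Leave all other rows unchanged.
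\item \emph{Annealing.} If no row changed, call the round \emph{idle} and halve $\beta$ for the next round.
\end{enumerate}

\section{Main Results}

This section states the upper bound and then the separation. The appendices contain the proofs.

\subsection{Convergence of PPO-Clip}

\begin{theorem}[Horizon-free global convergence]\label{thm:main}
Under Assumption~\ref{ass}, with probability at least $1-p$, the protocol satisfies the following for all $\varepsilon\in(0,1)$ and all $K\ge1$.
\begin{enumerate}
\item[(a)] In every idle round, $J^\star-J(\pi_\theta)\le2S\beta$.
\item[(b)] Put $L=\log(HSA/\varepsilon)$ and $\iota=S+A+\log(2L/p)$. An idle round with $2S\beta\le\varepsilon$, whose policy is therefore $\varepsilon$-optimal, occurs within $CS^3A^2L$ rounds and within
\[
\frac{C\,S^5A^4\,\iota\,L}{(1-\lambda)^2}\Big(\frac1{\varepsilon^2}+\frac{S^2A}{\varepsilon}\Big)\quad\text{episodes.}
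\]
\item[(c)] If $\pi^{(k)}$ denotes the policy played in episode $k$, then
\[
\sum_{k=1}^K\big(J^\star-J(\pi^{(k)})\big)\le\frac{C}{1-\lambda}\sqrt{S^7A^5\,\iota_K\,K\log^3(HSAK)} .
\]
\end{enumerate}
\end{theorem}

In the corollaries $\lambda$ is fixed, and $\widetilde O$ hides logarithmic factors.

\begin{corollary}[Discounted MDPs]\label{cor:disc}
Consider a $\gamma$-discounted MDP with rewards in $[0,1]$ and resets to $\mu$, and let $0<\varepsilon<1/(1-\gamma)$. With probability at least $1-2p$, the protocol finds a policy whose discounted value from $\mu$ is within $\varepsilon$ of optimal, using $\poly(S,A)\,\widetilde O\big((1-\gamma)^{-3}\varepsilon^{-2}\big)$ transitions.
\end{corollary}

The dependence on $\gamma$ and $\varepsilon$ is that of the minimax rate with a generative model \citep{azar}.

\begin{corollary}[Fixed horizon]\label{cor:fixed}
Consider a time-homogeneous MDP run for a known number $H$ of steps. Suppose rewards lie in $[0,1]$ and the optimal $H$-step value of every state is at most $1$. Run the protocol on the state together with a coarse internal clock. With probability at least $1-2p$, it uses $\poly(S,A,1/\varepsilon,\log(2H/p))$ episodes and returns a policy that is $\varepsilon$-optimal among all policies, including nonstationary ones.
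\end{corollary}

\paragraph{Reading the guarantee.}
The horizon disappears for two reasons. First, the absolute TD errors of the true value function at any one state sum to at most $2$ in expectation, however often the state is visited (Lemma~\ref{lem:exc}). This controls both the noise of GAE and the effect of a policy change. Second, a learned critic with a small residual gives almost the same actor gradient as the true value function (Lemma~\ref{lem:critic}). The remaining $\log H$ is the distance that the logits may have to travel, and the round bound cannot avoid it.

\begin{proposition}[The logarithm in the round bound]\label{prop:rounds}
For $H\ge1$ and $\varepsilon\le1/2$, there is a one-state, two-action MDP satisfying Assumption~\ref{ass} with the following property. A method that starts from the uniform policy and keeps $|\log\rho|\le\kappa$ in each round needs at least $\kappa^{-1}\log(H/(4\varepsilon))$ rounds to become $\varepsilon$-optimal.
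\end{proposition}

\subsection{The Cost of Removing Bootstrapping}

A \emph{centered-return learner} chooses a stationary policy $\pi$ before each episode, using all its past observations. It then observes only the number of occurrences of each state--action pair and the centered return $\sum_tr_t-J(\pi)$.

Differences between returns drawn under the same policy are functions of these observations. For a tabular actor, the class therefore includes GRPO and leave-one-out REINFORCE with outcome rewards, under any group size, normalization, clipping range, optimizer, and number of epochs. On the instances below it also includes PPO-Clip without a bonus, with $\lambda=1$ and the exact critic.

\begin{theorem}[Centered returns cost a factor of the horizon]\label{thm:lower}
Let $H\ge2$ and $0<\varepsilon\le cH^{-1/4}$. There are two one-state, two-action MDPs that satisfy Assumption~\ref{ass} and pay only at termination, for which the following holds. If a centered-return learner uses at most $K$ episodes and returns an $\varepsilon$-optimal stationary policy with probability at least $3/4$ on each, then
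\[
K\ge\frac{c\,H}{\varepsilon^2\log H}.
\]
\end{theorem}

On the same instances, Theorem~\ref{thm:main} gives $\widetilde O(\varepsilon^{-2})$ episodes for any fixed $\lambda<1$. The restriction on the learner matters: one that compares raw returns across policies can treat these instances as bandits.

\paragraph{Practical implications and tuning guidance.}
Within the tabular model, the analysis supports three choices. (i) Keep $\lambda$ bounded away from one as episodes lengthen. Setting $\lambda=1$ makes the coupling coefficient of \citet{su} vanish, but it can cost a factor of $H$ in samples. (ii) Measure the trust region by log-ratios; its radius then need not shrink with $H$ or $\varepsilon$. (iii) Monitor the critic through $\|\xi_w\|_1$, which is computable from the batch.

\section{Related Work}

\paragraph{Policy gradients and actor--critic methods.}
\citet{agarwal} prove global convergence of softmax policy gradient with a log barrier, at a rate polynomial in the horizon and a distribution-mismatch coefficient. We use their observation that the barrier turns stationarity into a pointwise bound on advantages. Without regularization, convergence can take exponential time \citep{li}. Optimistic policy optimization needs no coverage but keeps polynomial horizon factors \citep{cai,litsuchiya}. \citet{ju} obtain a dependence of $(1-\gamma)^{-5}\varepsilon^{-2}$ in the harder single-trajectory model.

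\paragraph{Theory of PPO and clipping.}
\citet{jin}, \citet{doering}, and \citet{su} prove stationarity. \citet{huang} prove global optimality for a mirror-descent variant. \citet{dai} prove high-probability convergence to a regularized optimum; their analysis of batch reuse requires a critic fixed before the batch is drawn. \citet{coverage} analyze PPO variants in contextual bandits in terms of the coverage of a base model. Several of these works allow function approximation, which we do not. Table~\ref{tab} lists the closest comparisons.

\paragraph{Horizon-free learning and borrowed ideas.}
The planning algorithms of \citet{mvp} and \citet{zhou} have much better dependence on $S$ and $A$ than ours, and the latter removes $\log H$. \citet{ji} give a horizon-free method that updates occupancy measures using an estimated model.

Several ingredients of our proof have precedents. The relative stability of Markov chains under multiplicative perturbations is classical \citep{ocinneide}, and \citet{stationary} use related stability lemmas. Lemma~\ref{lem:trust}(a) is a statement of this kind. Our bonus is essentially the gradient of a log barrier on occupancies, as in interior-point methods; see \citet{lee} for that barrier and \citet{hazan} for occupancy gradients used as rewards. Optimism at rarely reached states follows R-max \citep{rmax}. \citet{cheikhi} show that batch TD estimates value differences of a fixed policy with asymptotic error governed by a crossing time rather than the horizon. That is the closest precedent for our critic analysis.

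\begin{table}[t]
\centering\small
\caption{Closest comparisons, each under its own sampling model and normalization.}\label{tab}
\begin{tabular}{@{}*{5}{>{\raggedright\arraybackslash}p{.175\linewidth}}@{}}
\toprule
Work & Method & Exploration premise & Horizon dependence & Conclusion\\
\midrule
\citet{su} & PPO-Clip, Monte Carlo critic & Coverage and critic curvature & $H^{17}$ episodes on a chain example & Stationarity\\
\citet{dai} & PPO-Clip, actor only & Full-support initial distribution & At least polynomial & Regularized optimum\\
\citet{ju} & Policy mirror descent & Exploring optimal policy & $(1-\gamma)^{-5}$ transitions & Global optimum\\
\citet{zhou} & Optimistic planning & None & None & Asymptotically optimal regret\\
This work & PPO-Clip, TD($\lambda$) critic, bonus & None & $\log H$ episodes; $(1-\gamma)^{-3}$ transitions & Global optimum; $\sqrt K$ regret\\
\bottomrule
\end{tabular}
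\end{table}

\section{Concluding Discussion}

In finite MDPs, an on-policy PPO loop with a bootstrapped critic learns a near-optimal policy from a number of episodes that is essentially logarithmic in the horizon. Methods based on centered returns cannot match this. It remains open whether the loop can attain the minimax factor $SA$, and whether Lemma~\ref{lem:critic} has a counterpart for critics with function approximation.

\appendix
\section*{Appendix Contents and Proof Guide}

Appendix~\ref{app:lemmas} proves four general lemmas. Appendix~\ref{app:open} analyzes one round: the critic supplies accurate gradients, and the actor then either raises a potential or is already nearly optimal. Appendix~\ref{app:closed} combines the rounds to prove Theorem~\ref{thm:main}. Appendix~\ref{app:cor} proves the corollaries, and Appendix~\ref{app:lower} proves the lower bounds.

\section{Useful Lemmas}\label{app:lemmas}

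Discard the states that no policy can reach from $\mu$; at most $S$ states remain. Fix a softmax policy $\pi$. Let $h_x(s)$ be the probability of visiting $x$ when starting at $s$, with $h_x(x)=1$ and $h_x(\bot)=0$. Let $q(x)=\E_{s\sim\mu}h_x(s)>0$, and let $G(x)\in[1,H]$ be the expected number of visits to $x$ when starting at $x$. The expected number of visits from $\mu$ is $d(x)=q(x)G(x)$. By the strong Markov property, $q(s)h_x(s)\le q(x)$.

A \emph{reward} $f$ is a bounded function $f_t=f(s_t,a_t,r_t,s_{t+1})$. Let $V_f$ and $J_f$ be its value function and expected return, and put
\[
\Delta_t=f_t+V_f(s_{t+1})-V_f(s_t),\quad
\Adv_f(s,a)=\E[\Delta_t\mid s_t=s,a_t=a],\quad
g_f(s,a)=d(s)\pi(a\mid s)\Adv_f(s,a).
\]
These quantities are linear in $f$. The residual $\Delta_t$ has mean zero given the history up to $s_t$, so $\sum_ag_f(s,a)=0$. Primes refer to a second policy $\pi'$, and $\rho=\pi'/\pi$. The performance-difference identity \citep{cpi} and its derivative at $\pi'=\pi$ read
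\begin{equation}\label{eq:pdl}
J_f'-J_f=\sum_s\frac{d'(s)}{d(s)}\sum_ag_f(s,a)\big(\rho(s,a)-1\big),\qquad
\frac{\partial J_f}{\partial\theta(s,a)}=g_f(s,a).
\end{equation}

\subsection{TD errors and trust regions}

\begin{lemma}[Total TD error at one state]\label{lem:exc}
For every reward $f\ge0$, every initial distribution, and every state $s$,
\[
\|g_f(s,\cdot)\|_1\le\E\sum\nolimits_t\1\{s_t=s\}|\Delta_t|\le2q(s)V_f(s)\le2J_f .
\]
\end{lemma}

\begin{proof}
The first inequality is Jensen's. Since $f\ge0$, we have $V_f(y)\ge h_s(y)V_f(s)$ for all $y$. Averaging over the initial state gives the last inequality. The same fact shows that, when $s_t=s$, the negative part of $\Delta_t$ is at most $(1-h_s(s_{t+1}))V_f(s)$. The conditional mean of $1-h_s(s_{t+1})$ is the probability of never returning to $s$, which is $1/G(s)$. As $\Delta_t$ is centered, $\E[|\Delta_t|\mid s_t=s]\le2V_f(s)/G(s)$. Multiply by $d(s)=q(s)G(s)$.
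\end{proof}

\begin{lemma}[Effect of a trust-region step]\label{lem:trust}
Suppose $\pi'$ differs from $\pi$ only on a set $\mathcal M$ of $m$ states, $|\log\rho|\le\kappa$, and $8m\kappa\le\log2$. Then for every state $x$,
\[
\text{(a)}\ \ \Big|\log\frac{d'(x)}{d(x)}\Big|\le2m\kappa,\qquad\qquad
\text{(b)}\ \ \Big|\log\frac{G'(x)}{G(x)}\Big|\le4\kappa\sum_{s\in\mathcal M}\frac{q(x)}{q(s)} .
\]
\end{lemma}

\begin{proof}
The path $\theta_z=\theta+z\log\rho$, $z\in[0,1]$, joins $\pi$ to $\pi'$. Take $f_t=\1\{s_t=x\}$. From $\mu$ its return is $d_z(x)$, so \eqref{eq:pdl} and Lemma~\ref{lem:exc} give $|\partial_z\log d_z(x)|\le2m\kappa$. This proves (a).

From the initial state $x$, its return is $G_z(x)$, and $V_f(s)=h_{x,z}(s)G_z(x)$. The same lemma gives
\[
|\partial_z\log G_z(x)|\le2\kappa\sum\nolimits_{s\in\mathcal M}h_{x,z}(s)\le2m\kappa .
\]
Since $q_z=d_z/G_z$, it follows that $|\log(q_z/q)|\le4m\kappa$ at every state. Hence $h_{x,z}(s)\le q_z(x)/q_z(s)\le2q(x)/q(s)$. Substituting in the display and integrating proves (b).
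\end{proof}

\subsection{Critic-based advantage estimation}

The next proof is a discrete version of the convexity argument behind Tanaka's formula.

\begin{lemma}[The critic residual controls the actor gradient]\label{lem:critic}
Fix any batch of finite episodes and any reward labels. For all critics $w,v$ and every state $s$,
\[
\|\hat g_w(s,\cdot)-\hat g_v(s,\cdot)\|_1\le2\|\xi_w-\xi_v\|_1 .
\]
Moreover, the regression epochs $w(x)\leftarrow w(x)+\xi_w(x)/\hat d(x)$ on the visited states drive $\xi_w$ to zero.
\end{lemma}

\begin{proof}
\textbf{Step 1: the difference of two labels.}
Put $e=w-v$, $e_t=e(s_t)$, and $\nu_k=(1-\lambda)\lambda^{k-1}$ for $k\ge1$. The weights $\nu_k$ sum to one, and $e_t=0$ for $t\ge T$. Collecting coefficients gives
\begin{equation}\label{eq:labels}
\widehat A_t(w)-\widehat A_t(v)=\sum\nolimits_{k\ge1}\nu_k(e_{t+k}-e_t).
\end{equation}

\textbf{Step 2: a convex function with a kink at $e(s)$.}
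Let $u_0=e(s)$ and, with $\sgn(0)=0$, define
\[
\psi(u)=|u-u_0|-|u_0|+u\,\sgn(u_0),\qquad \psi'(u)=\sgn(u-u_0)+\sgn(u_0).
\]
Then $\psi\ge0$, $\psi(0)=0$, and $\psi'$ is a subgradient with $|\psi'|\le2$. At the kink, $\psi(u)-\psi(u_0)-\psi'(u_0)(u-u_0)=|u-u_0|$. Therefore
\begin{equation}\label{eq:tanaka}
\psi(e_{t+k})-\psi(e_t)\ge\psi'(e_t)(e_{t+k}-e_t)+\1\{s_t=s\}|e_{t+k}-e_t| .
\end{equation}

\textbf{Step 3: sum along each episode.}
Multiply \eqref{eq:tanaka} by $\nu_k$ and sum over $k\ge1$ and $t<T$. On the left, $\psi(e_j)$ has total coefficient $\sum_{k\le j}\nu_k-1\le0$ for $j<T$, and it vanishes for $j\ge T$. So the left side is nonpositive. Averaging over the batch and using \eqref{eq:labels},
\[
\Eh\sum_{t:\,s_t=s}\big|\widehat A_t(w)-\widehat A_t(v)\big|
\le-\sum_x\psi'(e(x))\big(\xi_w(x)-\xi_v(x)\big)\le2\|\xi_w-\xi_v\|_1 .
\]
This implies the stated inequality.

\textbf{Step 4: convergence of the epochs.}
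By \eqref{eq:labels}, an epoch is an affine map whose linear part has entries $\hat d(x)^{-1}\Eh\sum_{t,k}\nu_k\1\{s_t=x,s_{t+k}=y\}$. This is the transition matrix of a chain killed at $\bot$. Since $\nu_1>0$ and every episode ends, $\bot$ is reachable from each visited state. The spectral radius is thus below one. The epochs converge to a fixed point, at which $\xi_w=0$.
\end{proof}

\subsection{Exponential moments of episode sums}

\begin{lemma}\label{lem:mgf}
Let $0\le f\le1$, $V_f\le1$, and $J_f\le v$. Each variable $Y$ below satisfies $\E e^{z(Y-\E Y)}\le e^{64z^2v}$ for $|z|\le1/16$:
\begin{enumerate}
\item[(a)] $Y=\sum_tf_t$, or $Y$ is the indicator of an event of probability at most $v$;
\item[(b)] $Y=\sum_t\1\{s_t=s\}u(a_t)\Delta_t$, for a fixed state $s$ and a function $|u|\le1$;
\item[(c)] $Y=\sum_tu_t\Delta_t$, where $u_t\in[-1,1]$ is determined by the history up to $s_t$. In this case $\E Y=0$.
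\end{enumerate}
\end{lemma}

\begin{proof}
We use the classical moment argument of Kac and Khasminskii. Let $Z=\sum_ty_t$ for a reward $y$ with $0\le y\le4$, $V_y\le4$, and $J_y\le4v$. Then $Z^k\le k!\sum_{t_1\le\dots\le t_k}y_{t_1}\cdots y_{t_k}$. Given the history through transition $t$, the sum $\sum_{j\ge t}y_j$ has mean at most $8$. Summing out $t_k,\dots,t_2$ in turn gives $\E Z^k\le4v\,k!\,8^{k-1}$. So whenever $|Y|\le Z$ and $|z|\le1/16$,
\begin{equation}\label{eq:mgf}
\E e^{zY}\le1+z\E Y+64z^2v\le e^{z\E Y+64z^2v},\qquad \E e^{|z|Z}\le1+8|z|v .
\end{equation}
For (a) take $y=f$; an indicator satisfies the same moment bound directly. For (b) take $y_t=\1\{s_t=s\}|\Delta_t|\le2$ and apply Lemma~\ref{lem:exc}.

For (c), the bound $|Y|\le2T$ and dominated convergence give $\E Y=0$. Take $y_t=\E[\Delta_t^2\mid s_t]\le4$. We have
\[
y_t=\E\big[(f_t+V_f(s_{t+1}))^2\mid s_t\big]-V_f(s_t)^2\le\E\big[3f_t+V_f(s_{t+1})^2-V_f(s_t)^2\mid s_t\big],
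\]
so telescoping gives $V_y\le3V_f$. Since $e^u\le1+u+u^2$ for $|u|\le1$, the products $\prod_{t<j}\exp(2zu_t\Delta_t-4z^2y_t)$, stopped at $T$, form a supermartingale. By Fatou's lemma, $\E e^{2zY-4z^2Z}\le1$. Cauchy--Schwarz and \eqref{eq:mgf} then give $\E e^{zY}\le(\E e^{4z^2Z})^{1/2}\le e^{16z^2v}$.
\end{proof}

\section{Open-Loop Results}\label{app:open}

Fix a round with behavior policy $\pi$. The population version of the bonus is
\[
b(x)=\beta\chi(q(x))/d(x),
\]
and we write $g=g_{r+b}$. Let $\hat g=\hat g_w$ for the critic $w$ produced by the protocol. Call the round \emph{accurate} if
\begin{enumerate}
\item[(A1)] active states have $q(s)\ge\beta/8$, and inactive states have $q(s)\le\beta/2$;
\item[(A2)] $\|\hat g(s,\cdot)-g(s,\cdot)\|_1\le\tau/128$ at every state.
\end{enumerate}

\subsection{The critic}

\begin{proposition}[Accuracy under batch reuse]\label{prop:accurate}
Given the past, round $n$ is accurate with probability at least $1-p/(2n^2)$.
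\end{proposition}

\begin{proof}
\textbf{Step 1: rewards that do not depend on the batch.}
Let $f^0=r$, and for each state $x$ let $f^x_t=\1\{s_t=x\}/G(x)$. The reward $f^x$ has value function $h_x$ and return $q(x)$. Thus Lemma~\ref{lem:mgf} applies to $f^0$ with $v_0=1$, and to $f^x$ with $v_x=\max\{q(x),\alpha\}$. For each of these rewards $f^i$, let $\hat g^i$ and $\xi^i$ be the statistics \eqref{eq:stats} computed with labels $f^i$ and the true critic $V_{f^i}$.

\textbf{Step 2: concentration.}
Let $\Delta_t$ refer to $f^i$. For sign vectors $u$ on the actions and $\bar u$ on the states,
\begin{align*}
\sum_au(a)\hat g^i(s,a)&=\Eh\sum_t\1\{s_t=s\}u(a_t)\Delta_t
+\Eh\sum_j\Big(\sum_{t<j}\lambda^{j-t}\1\{s_t=s\}u(a_t)\Big)\Delta_j,\\
\sum_s\bar u(s)\xi^i(s)&=\Eh\sum_j\Big(\sum_{t\le j}\lambda^{j-t}\bar u(s_t)\Big)\Delta_j .
\end{align*}
The first episode sum has type (b) in Lemma~\ref{lem:mgf} and mean $\sum_au(a)g_{f^i}(s,a)$. The other two have type (c) after multiplication by $1-\lambda$. Both $\hat q(x)$ and $\tilde q(x):=\hat d(x)/G(x)$ are averages of variables of type (a) with mean $q(x)$.

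The batch size satisfies
\[
B_n\ge\frac{C_0\iota_n}{4(1-\lambda)^2\tau^2},\qquad
\alpha B_n\ge\frac{2^{-15}C_0\iota_nS^2A^2}{(1-\lambda)^2}.
\]
For large $C_0$, the number $z=\sqrt{3\iota_n/(v_iB_n)}$ is therefore at most $1/16$. By Chernoff's bound, each of the averages above deviates from its mean by more than $65zv_i/(1-\lambda)$ with probability at most $2e^{-3\iota_n}$. There are at most $2S+(S+1)(2S\,2^A+2^S)\le e^{3(S+A)}/2$ averages.

Put $\omega=2^{-15}/(SA)$, $\eta_0=2^{-12}\tau$, and $\eta_x=\omega v_x$. For large $C_0$, the deviation bound is at most $\eta_i/2$. Hence, with probability at least $1-p/(2n^2)$, for all $i$, $s$, and $x$,
\begin{equation}\label{eq:event}
\|\hat g^i(s,\cdot)-g_{f^i}(s,\cdot)\|_1\le\eta_i,\quad
\|\xi^i\|_1\le\eta_i,\quad
|\hat q(x)-q(x)|\le\eta_x,\quad|\tilde q(x)-q(x)|\le\eta_x .
\end{equation}
The rest of the proof is deterministic on this event. Since $\omega\le1/4$ and $\alpha\le\beta/8$, the third inequality gives (A1).

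\textbf{Step 3: the bonus coefficients.}
Write $\hat b=\sum_x\hat c_xf^x$ and $b=\sum_xc_xf^x$. Here $c_x=\beta\chi(q(x))/q(x)$, and $\hat c_x=\beta\chi(\hat q(x))/\tilde q(x)$, read as zero if $x$ is unvisited. We claim that
\begin{equation}\label{eq:coef}
\hat c_xv_x\le4\beta,\qquad|\hat c_x-c_x|\,q(x)\le8\beta\omega .
\end{equation}
If $q(x)\le\alpha/2$, then $\hat q(x)<\alpha$ and both coefficients vanish. Otherwise $v_x\le2q(x)$, so $\hat q(x)/q(x)$ and $\tilde q(x)/q(x)$ lie in $[1-2\omega,1+2\omega]$. This gives the first bound and $|q(x)/\tilde q(x)-1|\le4\omega$. The function $\chi$ is $1$-Lipschitz in $\log q$, so $|\chi(\hat q(x))-\chi(q(x))|\le4\omega$. The second bound follows.

\textbf{Step 4: the learned critic.}
Let $\bar w=V_{f^0}+\sum_x\hat c_xV_{f^x}$ be the true value function of $r+\hat b$. GAE is jointly linear in the labels and the critic. Hence $\hat g_{\bar w}=\hat g^0+\sum_x\hat c_x\hat g^x$, and likewise for $\xi_{\bar w}$. Since $S\beta\omega=2^{-14}\tau$, equations \eqref{eq:event} and \eqref{eq:coef} give
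\[
\max\big\{\|\hat g_{\bar w}(s,\cdot)-g_{r+\hat b}(s,\cdot)\|_1,\ \|\xi_{\bar w}\|_1\big\}\le\eta_0+4S\beta\omega=2^{-11}\tau .
\]
By Lemma~\ref{lem:critic} and the critic's stopping rule,
\[
\|\hat g(s,\cdot)-\hat g_{\bar w}(s,\cdot)\|_1\le2(2^{-9}+2^{-11})\tau .
\]
By Lemma~\ref{lem:exc} and \eqref{eq:coef},
\[
\|g_{r+\hat b}(s,\cdot)-g(s,\cdot)\|_1\le\sum\nolimits_x2|\hat c_x-c_x|\,q(x)\le2^{-10}\tau .
\]
The three errors sum to at most $13\cdot2^{-11}\tau<\tau/128$, which is (A2).
\end{proof}

\subsection{The actor}

Put $\phi_\alpha(q)=\log\bar q+\alpha/\bar q$, where $\bar q=\max\{q,\alpha\}$. Its derivative in $\log q$ is the nondecreasing function $\chi(q)$, so it is convex in $\log q$. Its derivative in $\log\alpha$ lies in $[0,1]$, and $\log\alpha\le\phi_\alpha\le1$. Define the potential
\begin{equation}\label{eq:potential}
\Psi_\beta(\pi)=\frac{J(\pi)-J^\star}{\beta}+\sum_x\big[\phi_\alpha(q(x))+\log G(x)\big]+\frac1{2A}\sum_{s,a}\log\pi(a\mid s).
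\end{equation}
The middle term is $\sum_x\log d(x)$ with a smooth cutoff applied to the visit probability alone. The batch may carry no information about $G(x)$ when $q(x)$ is tiny. This is harmless, because Lemma~\ref{lem:trust}(b) shows that updates at active states barely change $G(x)$ in that case.

\begin{proposition}[Progress]\label{prop:progress}
In an accurate round that is not idle, $\Psi_\beta(\pi')-\Psi_\beta(\pi)\ge\kappa/(512A)$.
\end{proposition}

\begin{proof}
Let $\mathcal M$ be the set of $m\ge1$ changed states. Put
\[
y_x=\frac{d'(x)}{d(x)},\qquad \chi_x=\chi(q(x)),\qquad
\ell_s=\sum_ag(s,a)(\rho(s,a)-1),\qquad k_s=\tau\sum_a\log\rho(s,a).
\]

\textbf{Step 1: gain in the population surrogate.}
The clipped surrogate is at most the unclipped one, with equality at $\rho=1$. So for $s\in\mathcal M$, the test \eqref{eq:test} gives $\sum_a\hat g(s,a)(\rho(s,a)-1)+k_s\ge\kappa\tau/32$. By (A2) and $|\rho-1|\le2\kappa$, we get $\ell_s+k_s\ge\kappa\tau/64$.

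Lemma~\ref{lem:trust}(a) gives $y_s\ge1/2$ and $|y_s-1|\le4m\kappa$. Also $|k_s|\le\tau A\kappa$. Hence
\[
y_s\ell_s+k_s=y_s(\ell_s+k_s)-(y_s-1)k_s\ge\kappa\tau/128-4m\kappa^2\tau A .
\]
Sum over $\mathcal M$ and apply \eqref{eq:pdl} to the fixed reward $r+b$:
\begin{equation}\label{eq:gain}
J(\pi')-J(\pi)+\beta\sum_x\chi_x(y_x-1)+\sum_{s\in\mathcal M}k_s\ge\frac{m\kappa\tau}{128}-4m^2\kappa^2\tau A .
\end{equation}

\textbf{Step 2: the visitation terms.}
By convexity of $\phi_\alpha$ in $\log q$ and the identity $d=qG$, the term $\phi_\alpha(q(x))+\log G(x)$ increases by at least
\[
\chi_x\log y_x+(1-\chi_x)\log\frac{G'(x)}{G(x)} .
\]
For the first summand, $\log y_x\ge y_x-1-(\log y_x)^2\ge y_x-1-4m^2\kappa^2$. For the second, changed states are active, so (A1) and Lemma~\ref{lem:trust}(b) give $|\log(G'(x)/G(x))|\le32m\kappa q(x)/\beta$. Since $(1-\chi_x)q(x)\le\alpha$, the increase is at least
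\[
\chi_x(y_x-1)-4m^2\kappa^2-32m\kappa\alpha/\beta .
\]

\textbf{Step 3: combine.}
Sum over $x$, and use \eqref{eq:gain}, $\beta=2A\tau$, and $m\le S$:
\[
\beta\big(\Psi_\beta(\pi')-\Psi_\beta(\pi)\big)\ge m\kappa\tau\Big(\frac1{128}-12S^2A\kappa-\frac{32S\alpha}{\tau}\Big)\ge\frac{m\kappa\tau}{256}.
\]
The last step holds because each subtracted term is at most $1/512$. Divide by $\beta$.
\end{proof}

\begin{proposition}[Idle rounds are nearly optimal]\label{prop:idle}
In an accurate idle round, $J^\star-J(\pi)\le2S\beta$.
\end{proposition}

\begin{proof}
\textbf{Step 1: active states have small gradients.}
Fix an active state $s$. Clipping is inactive near $\theta$, so
\[
D_s(a)=\hat g(s,a)-\pi(a\mid s)\sum\nolimits_{a'}\hat g(s,a')+\tau\big(1-A\pi(a\mid s)\big),\qquad\sum\nolimits_aD_s(a)=0 .
\]
Suppose $\|D_s\|_\infty\ge\tau/2$, and let $u_a=\log\rho(s,a)$ for the gradient step. Then $u$ equals $(\kappa/8)D_s/\|D_s\|_\infty$ plus a constant, and $|u_a|\le\kappa/4$. So $|\rho-1|\le\kappa/2\le\delta$, and clipping is inactive at this step too. Using $\sum_a\pi(a\mid s)(e^{u_a}-1)=0$, the gain in $\widehat L_s$ equals
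\[
\sum_aD_s(a)u_a+\sum_a\big(D_s(a)-\tau\big)(e^{u_a}-1-u_a)
\ge\Big(\frac\kappa8-\frac{3A\kappa^2}{16}\Big)\|D_s\|_\infty\ge\frac{\kappa\tau}{32}.
\]
The step would pass the test, contrary to idleness. Hence $\|D_s\|_\infty<\tau/2$. By (A2) and $\sum_ag(s,a)=0$,
\begin{equation}\label{eq:small}
g(s,a)\le\tau A\,\pi(a\mid s)-\tau/2+\tau/64 .
\end{equation}

\textbf{Step 2: an optimistic value function.}
For the analysis only, add the reward $f^\circ=\sum_{x:\,q(x)<2\alpha}f^x$, where $f^x_t=\1\{s_t=x\}/G(x)$. Its return is at most $2S\alpha$. Lemma~\ref{lem:exc} gives $\|g_{f^\circ}(s,\cdot)\|_1\le4S\alpha=2^{-12}\tau$. Let $f=r+b+f^\circ$ and $W=V_f$.

At an active state, \eqref{eq:small} now gives $g_f(s,a)\le\tau A\pi(a\mid s)$. That is, $\Adv_f(s,a)\le\beta/(2d(s))$. Also $q(s)\ge\beta/8\ge2\alpha$, so $\chi(q(s))\ge1/2$ and $b(s)\ge\beta/(2d(s))$. Therefore, for every action $a$,
\begin{equation}\label{eq:super}
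\E[r_t+W(s_{t+1})\mid s_t=s,a_t=a]-W(s)\le\Adv_f(s,a)-b(s)\le0 .
\end{equation}

At an inactive state we claim that $W(s)\ge1$. If $q(s)<2\alpha$, the reward $f^s$ alone contributes $1$. Otherwise (A1) gives $W(s)\ge b(s)G(s)=\beta\chi(q(s))/q(s)\ge1$.

\textbf{Step 3: compare with an optimal policy.}
Run an optimal stationary policy $\pi^\star$ until it first reaches an inactive state or $\bot$. This time has finite mean, and $V^{\pi^\star}\le W$ at the stopping state. By \eqref{eq:super} and optional stopping, $V^{\pi^\star}\le W$ everywhere. Hence
\[
J^\star\le J_f\le J(\pi)+\beta\sum\nolimits_x\chi(q(x))+2S\alpha\le J(\pi)+2S\beta .\qedhere
\]
\end{proof}

\section{Closed-Loop Convergence Results}\label{app:closed}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\textbf{Step 1: all rounds are accurate.}
By Proposition~\ref{prop:accurate}, this holds with probability at least $1-\sum_np/(2n^2)\ge1-p$. Work on this event. Part (a) is Proposition~\ref{prop:idle}.

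\textbf{Step 2: account for the potential.}
Initially $\beta=1/S$ and $\pi$ is uniform, so $\Psi\ge-CS\log(SA)$. An idle round leaves the policy unchanged and halves $\beta$ and $\alpha$. By (a), this lowers the first term of \eqref{eq:potential} by at most $2S$. It lowers the second term by at most $S\log2$. Every other round raises $\Psi$ by at least $\kappa/(512A)$, by Proposition~\ref{prop:progress}. At all times,
\[
\Psi_\beta(\pi)\le\frac{J(\pi)-J^\star}{\beta}+S(1+\log H).
\]
Thus, after $j$ idle rounds and $N'$ other rounds, the current $\pi$ and $\beta$ satisfy
\begin{equation}\label{eq:master}
\frac{\kappa N'}{512A}+\frac{J^\star-J(\pi)}{\beta}\le CS\big(\log(HSA)+j\big).
\end{equation}

\textbf{Step 3: rounds and episodes.}
Take $j=\lceil\log_2(2/\varepsilon)\rceil$. By \eqref{eq:master}, idle round number $j+1$ occurs within $CS^3A^2L$ rounds. It has $\beta=2^{-j}/S$, so $2S\beta\le\varepsilon$. Up to that round, $\beta\ge\varepsilon/(4S)$ and $\iota_n\le C\iota$. Therefore
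\[
B_n\le\frac{C\iota S^2A^2}{(1-\lambda)^2}\Big(\frac1{\varepsilon^2}+\frac{S^2A}\varepsilon\Big).
\]
Multiplying by the number of rounds proves (b).

\textbf{Step 4: regret.}
Suppose the first $K$ episodes span rounds $1,\dots,N$. Round $n$ has weight $\beta_n$ and contributes $K_n\le B_n$ of these episodes. If $j\ge1$ idle rounds precede round $N$, the last of them used at least $4^{j-1}$ episodes, so $j\le1+\log_4K$.

Put $L_K=\log(HSAK)$. By \eqref{eq:master}, $N\le CS^3A^2L_K$, and the suboptimality in round $n$ is at most $CSL_K\beta_n$. Since $\beta_n\le1/S$ and $n\le K$, we also have $B_n\beta_n^2\le C\iota_KS^2A^3/(1-\lambda)^2$. By Cauchy--Schwarz, the regret is at most
\[
CSL_K\sum_nK_n\beta_n\le CSL_K\sqrt{K\sum\nolimits_nB_n\beta_n^2}
\le\frac{C}{1-\lambda}\sqrt{S^7A^5\iota_KKL_K^3}.\qedhere
\]
\end{proof}

\section{Discounted and Fixed-Horizon Consequences}\label{app:cor}

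\begin{proof}[Proof of Corollary~\ref{cor:disc}]
End the episode with probability $1-\gamma$ after each step, and multiply rewards by $1-\gamma$. Assumption~\ref{ass} holds with $H=1/(1-\gamma)$. Theorem~\ref{thm:main}(b) at accuracy $(1-\gamma)\varepsilon$ gives a deterministic episode bound $Q=\poly(S,A)\,\widetilde O((1-\gamma)^{-2}\varepsilon^{-2})$. Episode lengths are independent geometric variables. With probability at least $1-p$, the first $Q$ of them sum to at most $C(Q+\log(1/p))/(1-\gamma)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:fixed}]
Let $\varepsilon<1$, $x=\varepsilon/(16S)$, and $H'=\lfloor(1-2x)H\rfloor$. An integer $m\ge1/x$ of polynomial size is chosen in Step 2. If $H\le2m$, append the exact time to the state and apply Theorem~\ref{thm:main}. Assume now that $H>2m$.

\textbf{Step 1: the last steps are worth little.}
We use a total-variation argument of the kind in \citet{linear}. Let $U_k$ be the optimal $k$-step value. The increments $U_{k+1}-U_k$ are nonnegative, so their sup norms sum over $k<H$ to at most $\sum_sU_H(s)\le S$. These norms are nonincreasing because the Bellman operator is nonexpansive. Hence $\|U_{k+1}-U_k\|_\infty\le S/(k+1)$ for $k<H$, and
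\[
\|U_H-U_{H'}\|_\infty\le\frac{(2xH+1)S}{(1-2x)H}\le4xS=\frac\varepsilon4 .
\]

\textbf{Step 2: a random clock.}
Append a clock with $m$ values that advances independently with probability $m/((1-x)H)$ after each step. End the auxiliary episode at the time $T$ of the $m$th advance. By binomial Chernoff bounds, $\Pr(T>H)$ and $\Pr(T\le H')$ are each at most $\eta=e^{-x^2m/2}$.

From any auxiliary state, the expected length is at most $H$. Given the clock's path, any policy earns at most $1$ in expectation during each block of $H$ steps. So auxiliary values are at most $\E\lceil T/H\rceil\le2$. After halving rewards, Theorem~\ref{thm:main} applies with $Sm$ states. It returns a policy that is $\varepsilon/4$-optimal on the original scale, within $Q$ episodes, where $Q$ is polynomial in $S,A,m,1/\varepsilon,\log(2H/p)$. We can therefore choose $m$ of polynomial size with $\eta\le\min\{p/Q,\varepsilon/12\}$.

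\textbf{Step 3: return to the real MDP.}
A real episode simulates an auxiliary one unless $T>H$; any steps after $T$ are played arbitrarily and ignored. All $Q$ simulations succeed with probability at least $1-p$. The optimal $H'$-step policy shows that the auxiliary optimum is at least $\E_\mu U_{H'}-\eta$. Cutting the returned policy off at step $H$ loses at most $2\eta$. The total loss is at most $\varepsilon/4+\varepsilon/4+3\eta\le\varepsilon$.
\end{proof}

\section{Lower Bounds}\label{app:lower}

\begin{proof}[Proof of Proposition~\ref{prop:rounds}]
Action $1$ ends the episode with reward $0$. Action $2$ ends it with probability $1/H$ and then pays $1$; otherwise it pays nothing. Then $J^\star=1$ and $J(\pi)\le1/(1+H\pi(1))$. An $\varepsilon$-optimal policy has $\pi(1)\le2\varepsilon/H$. After $N$ rounds, $\pi(1)\ge e^{-N\kappa}/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
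\textbf{Step 1: the instances.}
The actions are $\pm1$, and the instances are indexed by $\sigma=\pm1$. Each step ends the episode with probability $1/H$, independently of the action. Only the last step pays. With $\eta=2\varepsilon$, its reward is
\[
\tfrac12+\sigma\eta\,a_{T-1}+\zeta,
\]
where $\zeta$ is independent noise with density $\varphi(z)\propto(1-16z^2)^6$ on $[-1/4,1/4]$. For small $c$, rewards lie in $[0,1]$. A policy with mean action $m$ has return $1/2+\sigma\eta m$. If it is $\varepsilon$-optimal, then $\sigma m\ge1/2$. A successful learner therefore identifies $\sigma$.

\textbf{Step 2: one observation.}
Fix $m\in[-1,1]$. The action counts have the same law in both instances. Let $\bar a=T^{-1}\sum_ta_t$ and $u=a_{T-1}-m\in[-2,2]$. By exchangeability, $\E[u\mid\text{counts}]=\bar a-m$. The centered return is $\zeta+\sigma\eta u$. Its conditional density is $\varphi_\sigma(z)=\E[\varphi(z-\sigma\eta u)\mid\text{counts}]$.

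Put $y=1/4-|z|$, and first suppose $y\ge4\eta$. On $[z-2\eta,z+2\eta]$ we have $\varphi\ge y^6/C$, $|\varphi'|\le Cy^5$, and $|\varphi'''|\le Cy^3$. The even-order terms cancel in the Taylor expansion of $\varphi(z-\eta u)-\varphi(z+\eta u)$. Thus
\[
|\varphi_+(z)-\varphi_-(z)|\le C\big(\eta|\bar a-m|\,y^5+\eta^3y^3\big),
\]
and
\[
\big(\sqrt{\varphi_+}-\sqrt{\varphi_-}\big)^2\le\frac{(\varphi_+-\varphi_-)^2}{\varphi_++\varphi_-}\le C\big(\eta^2(\bar a-m)^2+\eta^6\big).
\]
The region $y<4\eta$ has mass at most $\Pr(|\zeta|>1/4-6\eta)\le C\eta^7$ under each density.

Now average over the counts. Since $T$ is geometric and independent of the actions,
\[
\E(\bar a-m)^2\le\E\frac1T=\frac{\log H}{H-1}.
\]
Also $\eta^4\le C/H$. So for every $m$, the two laws $P_\pm$ of one observation have Hellinger affinity
\[
\int\sqrt{dP_+\,dP_-}\ge1-h,\qquad h=\frac{C\varepsilon^2\log H}{H}.
\]

\textbf{Step 3: adaptive sampling.}
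We may assume that the learner uses exactly $K$ episodes, and we include its random seed in the transcript. The bound of Step 2 holds after every history. Integrating out the observations from last to first shows that the two transcript laws have affinity at least $(1-h)^K\ge1-Kh$.

Success probability $3/4$ on both instances forces total variation distance at least $1/2$, and hence affinity at most $\sqrt3/2$. Therefore $Kh\ge1-\sqrt3/2$, which is the claimed bound.
\end{proof}

\end{document}
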